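# Cartel Stability when Low-Valuation Buyers Are Priced Out

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bos and Marini (2019) find that, in a vertically differentiated cartel with fixed market shares and similar unit costs, the lowest-quality firm is the most tempted to cheat. They argue that this remains so if collusion drives few buyers out of the market. This note shows how far the finding extends. We keep their model (uniform tastes, a market that is covered under competition, grim-trigger punishments), take unit costs to be identical, and consider prices up to the cartel's profit-maximizing level. With two firms, the finding always holds. With $n\ge3$ firms, it holds if the fraction of excluded buyers is zero or at least $16/2^n$. It fails in some market at every positive fraction up to $2/2^n$, and up to $(16-o(1))/2^n$ as $n$ grows. The most tempted firm is then the one with the highest quality and the highest margin.

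**Keywords:** *Cartel Stability, Market Coverage, Vertical Differentiation.*

## 1. Introduction

This note asks which member of a cartel is most tempted to cheat when products differ in quality and collusive prices drive some buyers away. If members keep their market shares, then each gives up the same proportion of its sales. A lost sale, however, costs most to the seller with the highest margin. Conclusions obtained for a market of constant size may therefore not carry over.

Earlier work disagrees on the identity of this firm. In duopoly models with different demand systems, Häckner (1994) points to the high-quality seller and Symeonidis (1999) to the low-quality seller. The closest study is Bos and Marini (2019), who consider $n$ firms in the setting of Mussa and Rosen (1978). With fixed shares and a covered market, they identify the firm with the lowest competitive margin. When unit costs are similar, this is the lowest-quality firm. Later work has addressed cartel formation (Bos, Marini and Saulle, 2020), quality segments (Bos and Marini, 2020) and quality-anchored buyers (Bos, Cesi and Marini, 2025).

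Bos and Marini (2019) observe that a patient cartel may wish to uncover the market. They regard this case as much harder, and argue in their Appendix 1 that their ranking survives if the fraction of buyers who leave is small enough. For a given market, continuity does preserve a strict ranking. To our knowledge, it has not been determined which fractions preserve it in all markets.

We answer this question, up to a factor that tends to one as $n$ grows, for identical costs and for prices that do not exceed the cartel's profit-maximizing level. Only the top firm can displace the bottom firm as the most tempted member, and this requires $n\ge3$. For such $n$, no positive fraction is small enough. The most profitable agreement may exclude almost nobody, while the critical discount factor is close to one for the top firm and close to zero for all others. It is a sufficiently *large* loss of buyers that guarantees the original finding. A fraction of $16/2^n$ suffices, and the constant 16 cannot be lowered.

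Section 2 sets out the model. Section 3 gives the examples and the matching bound, and Section 4 concludes. Two appendices treat the duopoly and unequal costs.

## 2. Model

Firms $1,\dots,n$, with $n\ge2$, set prices in each of infinitely many periods. They observe past prices and share a discount factor $\delta\in(0,1)$. Qualities are $0<v_1<\dots<v_n$, with gaps $d_i=v_{i+1}-v_i$, and unit costs are $0<c_1\le\dots\le c_n$. Throughout, $k=n-1$.

A buyer of type $\theta$ obtains $\theta v_i-p_i$ from one unit of product $i$, and zero from not buying. Types are uniform on $[\theta_0,\theta_n]$ with $\theta_0>0$. We measure sales by the length of the interval served, so market size is $Q=\theta_n-\theta_0$. Rescaling types or qualities, and costs along with them, affects none of the comparisons below.

As in Bos and Marini (2019), the static equilibrium $p^*$ is assumed to be interior and to cover the market. That is, the marginal buyers $\theta_i=(p^*_{i+1}-p_i^*)/d_i$ satisfy
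$$p_1^*/v_1<\theta_0<\theta_1<\dots<\theta_n .$$
A *market* is a list of parameters with this property. Let $q_i=\theta_i-\theta_{i-1}$ denote competitive sales, $m_i=p_i^*-c_i$ competitive margins, and $\sigma=\theta_0v_1-p_1^*>0$ the surplus of the lowest type. With the convention $1/d_0=1/d_n=0$, the first-order conditions are
$$q_i=m_i\left(\frac1{d_{i-1}}+\frac1{d_i}\right).\tag{2.1}$$
A firm's customers form an interval whose upper end is a minimum, and whose lower end is a maximum, of affine functions of its price. Its sales are thus concave in its price wherever they are positive, and (2.1) is also sufficient for equilibrium.

Suppose now that costs are identical, so that $m_{i+1}-m_i=\theta_id_i$. For $i\le k$, put $\beta_i=m_i/d_i$ and $\phi_i=\theta_i-\beta_i$, and let $\phi_n=\theta_n$. Then (2.1) gives $\beta_1=q_1$, $\phi_1=\theta_0$ and
$$\phi_{i+1}=2\theta_i+\beta_i=2\phi_i+3\beta_i,\qquad m_{i+1}=2m_i+\phi_id_i.\tag{2.2}$$
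This is a version of the doubling argument of Shaked and Sutton (1982). Margins more than double from each firm to the next, $q_j>\theta_{j-1}>q_1$ for $j\ge2$, and $q_n>\theta_n/2$. By induction, for $j\ge2$,
$$\phi_j\ge2^{j-2}\phi_2,\qquad m_j\ge2^{j-3}\left[\phi_2(v_j-v_1)+m_1\right],\qquad\text{where }\phi_2=3q_1+2\theta_0.\tag{2.3}$$

Conversely, take any positive numbers $\theta_0,\beta_1,\dots,\beta_k,m_1,v_1,\sigma$ with $m_1+\sigma<\theta_0v_1$. Then (2.2), together with $\theta_i=\phi_i+\beta_i$ and $d_i=m_i/\beta_i$, defines a market with common cost $\theta_0v_1-m_1-\sigma$. Our examples are built in this way.

## 3. Sustainability of Collusion

An *agreement* raises each price by some $x_i>0$ and leaves market shares unchanged. Let $e$ be the fraction of buyers who stop buying, and put $s=1-e$ and $E=eQ$. Firm $i$ then sells $sq_i$, and the marginal buyers move to $\theta_i^c=\theta_i+e(\theta_n-\theta_i)$. If $e=0$, all prices rise by the same amount, which is at most $\sigma$. If $e>0$, then $p_1^c=\theta_0^cv_1$ and $p^c_{i+1}-p_i^c=\theta_i^cd_i$, so
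$$x_i=\sigma+eA_i,\qquad A_i=Qv_1+\sum_{l=1}^{i-1}(\theta_n-\theta_l)d_l.\tag{3.1}$$
In both cases $x_i>eA_i$. In particular, $x_1>Ev_1$.

Joint profit increases with prices while the market is covered. Thereafter it equals $s\sum_iq_i(m_i+\sigma+eA_i)$, which is strictly concave in $e$. Since $m_n=q_nd_k$, its derivative is nonnegative exactly when
$$2eq_nm_n\le(1-2e)\Big[Q^2v_1+\sum_{l=1}^{k-1}(\theta_n-\theta_l)^2d_l\Big]-\sum_{i=1}^kq_im_i-Q\sigma.\tag{3.2}$$
An agreement is *optimal* if it maximizes joint profit among all agreements, ignoring incentive constraints. It is *admissible* if its prices do not exceed the optimal ones. Thus an agreement with $e>0$ is admissible if and only if (3.2) holds, and optimal if and only if it holds with equality. Admissibility implies $e<1/2$.

Let $\pi_i^*$, $\pi_i^c$ and $\pi_i^d$ be the competitive, collusive and best deviation profits. We allow every deviation, including those that leave one or more rivals without customers. With grim-trigger punishments, firm $i$ complies if
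$$\Omega_i=\pi_i^c-(1-\delta)\pi_i^d-\delta\pi_i^*\ge0.$$
Write
$$g_i=sx_i-em_i,\qquad h_i=x_i+em_i,\qquad G_i=\pi_i^d-\pi_i^c,$$
so that $\pi_i^c-\pi_i^*=q_ig_i$. If $g_i>0$, the constraint reads $\delta\ge\bar\delta_i$, where
$$\rho_i\equiv\frac1{1-\bar\delta_i}=\frac{\pi_i^d-\pi_i^*}{q_ig_i}=1+\frac{G_i}{q_ig_i}.\tag{3.3}$$
A firm is the *weakest member* if its critical discount factor $\bar\delta_i$ is strictly the highest. This is the comparison made in the proof of Bos and Marini's Proposition 1. For $\delta$ just below that value, it is the only firm with $\Omega_i<0$.

**Example.** Let types be uniform on $[10,163]$, let $v=(3,4,54)$, and let every unit cost be 9. Competitive prices are $(29,59,4109)$, sales are $(20,51,82)$ and margins are $(20,50,4100)$. The optimal agreement has $e\approx0.100$ and prices of about $(75.9,\,119.2,\,4579.1)$. The critical discount factors are about $(0.54,\,0.26,\,0.78)$. The weakest member is the top firm, although its margin is 205 times that of the bottom firm.

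To treat the general case, we first bound deviation profits. Let $a_i(t)$ be the change in firm $i$'s sales when it cuts its collusive price by $t$. Its profit changes by
$$(h_i-t)a_i(t)+s\left[m_ia_i(t)-q_it\right].\tag{3.4}$$
As long as sales are positive, concavity gives $a_i(t)\le q_it/m_i$ for $i\ge2$, with equality for $t$ near zero. The same inequality holds for $i=1$ when $t<0$. Hence no firm gains from a price increase. Since $a_i(t)/t$ is nonincreasing for $t>0$,
$$0<G_i\le\max_{0\le\tau\le1/2}(1-\tau)h_i\,a_i(\tau h_i)\le\frac{q_ih_i^2}{4m_i}\qquad(i\ge2).\tag{3.5}$$

A cut $t\ge0$ by the bottom firm wins back $\min\{E,t/v_1\}$ of the excluded buyers. To extend its clientele upward to type $\theta$, it needs the cut
$$\sum_{l=1}^{k}(\theta-\theta_l^c)^+d_l.\tag{3.6}$$
For each $j\le k$, its total sales after a cut $t$ are therefore at most
$$s(\theta_j-\theta_0)+t/v_1+t/d_j.\tag{3.7}$$

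For the top firm, $x_n=x_k+em_n$, so $h_n=x_k+2em_n$ and $g_n=sx_k-e^2m_n$. Put
$$w=x_k/m_n,\qquad\gamma=g_n/x_k=s-e^2/w.$$
If $\gamma>0$, then
$$\rho_n\le\frac1\gamma\min\Big\{1+\frac w4,\ \frac Q{q_n}\Big\},\qquad\text{and}\qquad\rho_n\ge\frac1\gamma\ \text{ whenever }eq_n\le sq_k.\tag{3.8}$$
The first upper bound follows by substituting (3.5) into (3.3). For the second, note that no rival has raised its price by more than $x_k$. Whoever buys from firm $n$ at price $p$ against collusive prices would thus buy from it at $p-x_k$ against competitive prices. This gives $\pi_n^d\le\pi_n^*+Qx_k$. For the lower bound, the price $p_n^*+x_k$ yields sales $q_n$ under the stated condition.

The following lemma records what admissibility implies.

**Lemma 1.** *Let costs be identical, $n\ge3$ and $\theta_n=1$. Consider an admissible agreement with $e>0$, and put $W=A_k-Qv_1$ and $u=\theta_0/q_1$.*

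*(a) There is a $\lambda\in(0,1)$ such that $\gamma>e+(1-2e)\lambda$ and, if $n\ge4$, $\lambda>2^{n-2}q_1W/A_k$.*

*(b) For each $j\le k$, we have $g_j>0$ and $sh_j/g_j<2$. Moreover,*
$$\frac{sh_2}{g_2}<\frac{9(1+u)^2}{(3+2u)(3+u)}.$$

*Proof.* (a) Define
$$S=\theta_0Qv_1+\sum_{l=1}^{k-1}\theta_l(1-\theta_l)d_l+\sum_{i=1}^kq_im_i,\qquad\lambda=S/A_k.$$
The bracket in (3.2) is $A_k$ minus the first two terms of $S$. As $2q_n>1$, it follows that
$$em_n<(1-2e)(A_k-S).\tag{3.9}$$
Hence $\lambda<1$ and $\gamma>s-em_n/A_k>e+(1-2e)\lambda$.

By (2.1) and $m_{l+1}-m_l=\theta_ld_l$,
$$\sum_{i=1}^kq_im_i=\sum_{l=1}^{k-1}\frac{m_l^2+m_{l+1}^2}{d_l}+\beta_km_k=\sum_{l=1}^{k-1}\left(\theta_l^2d_l+2\beta_lm_{l+1}\right)+\beta_km_k.$$
Together with $\theta_0v_1>m_1$, this gives
$$S>m_k-\theta_0m_1+2\sum_{l=1}^{k-1}\beta_lm_{l+1}+\beta_km_k.\tag{3.10}$$
Since $\beta_1m_2>\theta_1m_1$, we obtain $S>m_k$. Next, $1=4\phi_{k-1}+6\beta_{k-1}+3\beta_k$ by (2.2). Keeping only the last term of the sum in (3.10) therefore yields
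$$S>\tfrac43(1-\phi_{k-1})m_k-\theta_0m_1.\tag{3.11}$$

Now let $n\ge4$ and $P=3\cdot2^{k-2}q_1$. By (2.3),
$$P\le2\phi_{k-1}<\tfrac12\qquad\text{and}\qquad P(v_{k-1}-v_1)\le4m_{k-1}-2m_1.$$
Also $W=(v_{k-1}-v_1)+(d_{k-1}-m_k)+m_1$, where $d_{k-1}>m_k$ because $m_k/d_{k-1}<q_k<1$. Using (2.2),
$$PW\le4m_{k-1}-2m_1+2\phi_{k-1}(d_{k-1}-m_k)+\tfrac12m_1=2(1-\phi_{k-1})m_k-\tfrac32m_1.$$
Comparison with (3.11) gives $S>\frac23PW=2^{n-2}q_1W$.

(b) Let $\mu_j=m_j/A_j$. We have $\mu_1<\theta_0/(1-\theta_0)$, and the increments of $m$ and $A$ from $l$ to $l+1$ have ratio $\theta_l/(1-\theta_l)$. So $\mu_j$ increases in $j$ and is less than $\theta_{j-1}/(1-\theta_{j-1})$.

Put $\alpha=1/\mu_k$ and $r=m_n/m_k=2+\phi_k/\beta_k$. From (3.9) and $S>m_k$,
$$er<(1-2e)(\alpha-1).\tag{3.12}$$
As $r>2$, this implies $\mu_k<1-2e$. Moreover, $\theta_{k-1}<\phi_k/2$ and $1=2\phi_k+3\beta_k$ give
$$\alpha>2/\phi_k-1=3+6/(r-2).$$
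Suppose that $s\alpha\le3$. Then $6/(r-2)<3e/s$, that is, $er>2$. But the right-hand side of (3.12) is then at most $(1-2e)(2+e)/s<2$, a contradiction.

Thus $\mu_j<s/3$ and $s>(1+\mu_j)/2$ for all $j\le k$. Since $em_j<\mu_jx_j$, it follows that $g_j>0$ and
$$\frac{sh_j}{g_j}<\frac{1+\mu_j}{1-\mu_j/s}<\min\Big\{2,\ \frac{(1+\mu_j)^2}{1-\mu_j}\Big\}.$$

Finally, $m_2=(2+u)q_1d_1$ and
$$A_2+m_2=Qv_1+m_1+d_1>m_1/\theta_0+d_1=d_1(1+u)/u.$$
From $1\ge2\phi_2=(6+4u)q_1$ we get $(2+u)q_1<1/3$. Hence $m_2/(A_2+m_2)<u/(3+3u)$, or $\mu_2<u/(3+2u)$. Substitution gives the last claim. ∎

Our first result shows that only the top firm can overturn the finding of Bos and Marini.

**Proposition 1.** *Let costs be identical and let the agreement be admissible. Then every firm earns more than under competition, and $\bar\delta_1>\bar\delta_j$ for all $1<j<n$. If $n=2$, then $\bar\delta_1>\bar\delta_2$. If $e=0$, then $\bar\delta_1>\bar\delta_n$ for every $n$.*

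*Proof.* Appendix 1 treats $n=2$. Let $n\ge3$, $\theta_n=1$ and $u=\theta_0/q_1$. All $g_i$ are positive, by Lemma 1 if $e>0$ and trivially if $e=0$.

Fix $j\ge2$, with $j<n$ if $e>0$. Let $\tau\le1/2$ attain the maximum in (3.5) for firm $j$, and put $V=v_j-v_1$. We compare the cuts $t_1=\tau h_1$ and $t_j=\tau h_j=t_1+\tau eV$, writing $a_1$ and $a_j$ for the resulting extra sales.

*Step 1: the bottom firm's gain.* For cuts $t\le sq_2d_1$ we have $a_1(t)\ge t/d_1$, so the bracket in (3.4) is nonnegative. If $t_1\le sq_2d_1$, this gives $G_1\ge(h_1-t_1)a_1$. Otherwise, the cut $sq_2d_1$ shows that $G_1\ge(h_1-t_1)sq_2$. The cut $t_1$, which is at most $h_1-t_1$, shows that $G_1\ge(h_1-t_1)(a_1-sq_1)$. In either case, $(1+q_1/q_2)G_1\ge(h_1-t_1)a_1$. Since $q_2>m_2/d_1=(2+u)q_1$,
$$G_1\ge\frac{2+u}{3+u}(1-\tau)h_1a_1.\tag{3.13}$$

*Step 2: extra sales.* We claim that
$$\frac{a_j}{q_j}\le\frac{Va_1}{Qm_j}.\tag{3.14}$$
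Let $f=\min\{E,t_1/v_1\}$ be the mass of excluded buyers won by firm 1. As $h_1>Ev_1$, we have $f\ge\tau eQ$.

Suppose first that firm 1's new clientele ends below $\theta_j^c$. Then (3.6) gives $t_1\le V(a_1-f)$, so $t_j\le Va_1/Q$. The claim follows from $a_j\le q_jt_j/m_j$.

Suppose instead that it ends at $\theta_j^c+b$ with $b\ge0$, so that
$$a_1=f+s(\theta_j-\theta_1)+b.$$
Firm $j$ can gain three groups of buyers.

- From lower-quality firms it gains at most $s(\theta_{j-1}-\theta_0)\le s(\theta_j-\theta_1)$.
- From the excluded buyers it gains at most $\min\{E,t_j/v_j\}$. This is at most $f/Q$, because $t_j/v_j\le\max\{t_1/v_1,\tau e\}\le t_1/(Qv_1)$.
- From higher-quality firms it gains at most $b+Va_1/(Qd_j)$. This is clear if $\theta_j^c+b=1$, which includes the case $j=n$. Otherwise, let $\Psi(z)=\sum_{l=j}^k(\theta_j^c+z-\theta_l^c)^+d_l$ be the cut it needs to gain $z$ such buyers. By (3.6), $t_1\le V(a_1-f)+\Psi(b)$, so $t_j\le Va_1/Q+\Psi(b)$. The bound follows because $\Psi$ has slope at least $d_j$.

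Adding up gives $a_j\le(Va_1/Q)(1/V+1/d_j)$. Since $V\ge d_{j-1}$, (2.1) yields (3.14).

*Step 3: critical discount factors.* Let $K_j=Qm_j/(q_1V)$. Combining (3.3), (3.5), (3.13) and (3.14) with $g_1\le sh_1$,
$$\frac{\rho_1-1}{\rho_j-1}\ge\frac{2+u}{3+u}\,K_j\,\frac{g_j}{sh_j}.$$
The bounds of Lemma 1(b) apply to $sh_j/g_j$. This includes the case $e=0$, where the ratio equals one for every $j$. Also, $\theta_0=uq_1\le u/(6+4u)$, so $Q\ge3(2+u)/(6+4u)$.

If $j\ge3$, then (2.3) gives $K_j\ge Q(3+2u)>3$, and the right-hand side exceeds $\frac23\cdot3\cdot\frac12=1$. If $j=2$, then $K_2=Q(2+u)$, and the right-hand side exceeds
$$\frac{(2+u)^3}{6(1+u)^2}=1+\frac{2+u^3}{6(1+u)^2}>1.\qquad\blacksquare$$

The next result shows that the top firm can indeed be the weakest member, even when the cartel chooses its most profitable prices and hardly any buyers leave.

**Proposition 2.** *Each of the following holds for some $n$-firm market with identical costs and its optimal agreement.*

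*(i) Given $n\ge3$ and $\varepsilon>0$: the excluded fraction lies in $(0,\varepsilon)$, $\bar\delta_n>1-\varepsilon$, and $\bar\delta_i<\varepsilon$ for all $i<n$.*

*(ii) Given $n\ge3$ and $e\in(0,2/2^n]$: the excluded fraction is $e$ and the top firm is the weakest member.*

*(iii) Given $\kappa<16$, $n$ sufficiently large (depending only on $\kappa$) and $e\in(0,\kappa/2^n]$: the excluded fraction is $e$ and the top firm is the weakest member.*

*Proof.* Write $M=m_1+x_1$ for the bottom firm's collusive margin. By Proposition 1, it suffices in (ii) and (iii) to obtain $\rho_n>\rho_1$.

*Construction for (i) and (ii).* Fix $m_1>0$ and small positive numbers $\theta_0,\beta_2,\dots,\beta_{k-1}$. Choose $\beta_1=q_1$ so that $\phi_k=1/2$. This fixes $m_1,\dots,m_k$ and $d_1,\dots,d_{k-1}$. We let $v_1\to\infty$, with $e=v_1^{-2}$ in (i) and $e$ as given in (ii), and we set $\sigma=e$.

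It remains to choose $d_k$, or equivalently $\beta_k=m_k/d_k$. For large $v_1$, inequality (3.2) holds strictly at $d_k=\sqrt{v_1}$ and fails as $d_k\to\infty$. Some $d_k>\sqrt{v_1}$ therefore gives equality, which makes the fraction $e$ optimal.

Along these markets, $\beta_k\to0$, $\theta_n\to1$, and both $\theta_k$ and $q_n$ tend to $1/2$. By (3.1) and (3.2),
$$x_i\sim(1-\theta_0)ev_1\quad(i\le k),\qquad em_n\sim(1-2e)(1-\theta_0)^2v_1.$$
Hence $\gamma=e+(1-2e)\theta_0+o(1)$. As $q_k>1/4$ and $e\le1/4$, the lower bound in (3.8) applies for large $v_1$, and
$$1/\rho_n\le e+\theta_0+o(1).\tag{3.15}$$

*(i)* Take $\theta_0<\varepsilon$. Then (3.15) gives $\bar\delta_n>1-\varepsilon$ for large $v_1$. For $i\le k$, both $g_i$ and $h_i$ are asymptotic to $(1-\theta_0)/v_1$. By (3.5),
$$\rho_i-1\le\frac{h_i^2}{4m_ig_i}\to0\qquad(2\le i\le k).$$
For the bottom firm, $a_1(t)\le t/d_1+E$, so $G_1\le h_1^2/(4d_1)+ME=O(v_1^{-2})$. Thus $\rho_1\to1$ as well.

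*(ii)* We have
$$M\Big(\frac1{v_1}+\frac1{d_k}\Big)\to e(1-\theta_0)+\frac{e^2}{2(1-2e)(1-\theta_0)},\qquad s(\theta_k-\theta_0)\to s\left(\tfrac12-\theta_0\right).$$
At $\theta_0=0$, the first limit is at most $5/16$ and the second is at least $3/8$. So the first is the smaller when $\theta_0$ is small. For large $v_1$, (3.7) then shows that a cut $\tau M$ with $\tau\in[0,1]$ earns the bottom firm at most
$$(1-\tau)M\cdot(1+\tau)s(\theta_k-\theta_0)\le Ms\theta_k.$$
Since $g_1\sim sM$, we get $\limsup\rho_1\le1/(2q_1)$.

As $\theta_0,\beta_2,\dots,\beta_{k-1}$ tend to zero, (2.2) shows that $1/(2q_1)$ tends to $3\cdot2^{n-3}<1/e$. Choosing them small enough gives $1/(2q_1)<1/(e+\theta_0)$. By (3.15), $\rho_n>\rho_1$ for large $v_1$.

*(iii)* In view of (ii), assume $2\le2^ne\le\kappa$. All limits below are for $n\to\infty$ and are uniform over this range. Fix a small $\eta\in(0,1/8)$, put $\zeta=4^{-n}$, and choose
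$$\theta_0=\zeta,\qquad\beta_1=q_1=\frac{\eta}{3\cdot2^{n-5}},\qquad\beta_2=\dots=\beta_{n-3}=\zeta^2,\qquad\beta_{n-2}=\frac{1-8\eta}6.$$
Scale $m_1$ so that $d_{n-3}=1$, and set $v_1=2m_1/\zeta$ and $\sigma=\zeta m_1$.

For $l\le n-4$ we have $d_l/d_{l+1}<\beta_{l+1}/\theta_l<\zeta^2/q_1\to0$. Also $v_1/d_2<\zeta$. Hence $v_{n-3}\to0$, and $m_{n-3}=\zeta^2\to0$. From (2.2),
$$\theta_{n-3}\to\eta,\qquad\theta_{n-2}\to\frac{1+4\eta}6,\qquad\phi_k\to\frac12,$$
$$m_{n-2}\to\eta,\qquad d_{n-2}\to\frac{6\eta}{1-8\eta},\qquad m_k\to2\eta+O(\eta^2).$$
For any choice of $d_k\ge e^{-1/2}$, we have $\beta_k\to0$, $\theta_n\to1$ and $q_n\to1/2$. The right-hand side of (3.2) then tends to
$$(1-\eta)^2+\tfrac{25}6\eta-\tfrac16\eta-\tfrac23\eta+O(\eta^2)=1+\tfrac43\eta+O(\eta^2).$$
Its left-hand side tends to zero at $d_k=e^{-1/2}$ and is unbounded in $d_k$. We can therefore choose $d_k>e^{-1/2}$ so that equality holds. Then
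$$em_n\to1+\tfrac43\eta+O(\eta^2),\qquad x_k/e=\sigma/e+A_k\to1+4\eta+O(\eta^2).$$
Hence $\gamma\to\frac83\eta+O(\eta^2)$. Since $e\to0$ and $q_k$ has a positive limit, (3.8) gives
$$\liminf\rho_n\ge\frac3{8\eta}-O(1),$$
where the last term stays bounded as $\eta\to0$.

For the bottom firm, $m_1+\sigma<\zeta v_1=o(ev_1)$, so $M\sim g_1\sim ev_1$. Moreover, $\theta_2-\theta_0\sim3q_1$. Applying (3.7) with $j=2$,
$$\pi_1^d\le M\Big[\theta_2-\theta_0+\frac M4\Big(\frac1{v_1}+\frac1{d_2}\Big)\Big]\sim M\Big(3q_1+\frac e4\Big).$$
Consequently,
$$\limsup\rho_1\le3+\frac\kappa{16}\cdot\frac3{8\eta}.$$
As $\kappa<16$, a sufficiently small $\eta$ gives $\rho_n>\rho_1$ for all large $n$. ∎

In the first construction, a cluster of close substitutes serves about half of the market and a far better product serves the rest. The cluster has little to lose from lower sales. When $e$ and $\theta_0$ are small, the optimal agreement therefore excludes nearly twice as many buyers as the top firm would like, which leaves that firm almost no gain from collusion. It can still profit from its rivals' higher prices by cheating. Schmalensee (1987), who studies proportional output reductions among other sharing rules, finds in a similar spirit that a firm with a large cost advantage gains little from collusion.

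We now show that the range in Proposition 2(iii) is essentially the largest possible.

**Proposition 3.** *Let costs be identical. If an admissible agreement excludes a fraction $e\ge16/2^n$ of buyers, then the bottom firm is the weakest member.*

*Proof.* Since $e<1/2$, we have $n\ge6$. By Proposition 1, it suffices to show $\rho_1>\rho_n$. Normalize $\theta_n=1$, and take $W$ and $\lambda$ from Lemma 1. By (2.3) and $e\ge2^{4-n}$,
$$Q>1-e/8,\qquad Q>12q_1/e,\qquad\theta_k-\theta_0>6q_1/e.\tag{3.16}$$

Let the bottom firm cut its price by $x_1/2>Ev_1/2$, and let $D$ be its total sales. It keeps more than half of its margin, so
$$\rho_1\ge\frac{\pi_1^d}{\pi_1^c}>\frac D{2sq_1}.$$
It wins back at least $E/2$ excluded buyers. By (3.6), serving a mass $z\le s(\theta_k-\theta_0)$ of the other buyers requires the cut
$$\sum_{l=1}^{k-1}\left[z-s(\theta_l-\theta_0)\right]^+d_l\le\sum_{l=1}^{k-1}\frac{z(1-\theta_l)}Q\,d_l=\frac{zW}Q,$$
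where we used $z\le sQ$. Therefore
$$D\ge\frac E2+\min\Big\{\frac{EQv_1}{2W},\ s(\theta_k-\theta_0)\Big\}\ge\min\Big\{\frac{EA_k}{2W},\ s(\theta_k-\theta_0)\Big\}.$$
Combining these bounds with (3.16) and Lemma 1(a) gives
$$\rho_1>\frac3s\qquad\text{and}\qquad\rho_1>\min\Big\{\frac Q{s\lambda},\ \frac3e\Big\}.\tag{3.17}$$

For the top firm, (3.8) and Lemma 1(a) give $\rho_n<2/\gamma<2/e$. If $\gamma\ge2s/3$, then $\rho_n<3/s<\rho_1$, as required.

Suppose that $\gamma<2s/3$. Then $w=e^2/(s-\gamma)<3e^2/s$. Lemma 1(a) states that $\gamma>s\lambda+e(1-\lambda)$. Hence $\lambda<2/3$, and so $\gamma>\lambda(s+e/2)$. By (3.8),
$$\rho_n<\frac1{s\lambda}\cdot\frac{s+3e^2/4}{s+e/2}<\frac{1-e/8}{s\lambda}<\frac Q{s\lambda}.$$
The middle inequality holds because
$$(1-e/8)(s+e/2)-(s+3e^2/4)=e(6-11e)/16>0.$$
Thus $\rho_n$ lies below both terms of the minimum in (3.17). ∎

The threshold falls with $n$ because each additional firm halves the bound in (2.3) on the bottom firm's sales. The excluded buyers and the customers of nearby rivals then soon dwarf its own clientele, and undercutting becomes very attractive.

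Propositions 2 and 3 combine as follows. Let $e_n$ be the supremum of the excluded fractions at which the bottom firm fails to be the weakest member, taken over all $n$-firm markets with identical costs and all admissible agreements.

**Corollary 1.** *For every $n\ge3$, $2\le2^ne_n\le16$. Moreover, $\lim_{n\to\infty}2^ne_n=16$.*

We have not determined $e_n$ exactly for fixed $n$. For $n=3,4,5$, the upper bound adds nothing to $e<1/2$.

## 4. Conclusion

A cartel that keeps its market shares may find it profitable to price some buyers out. With identical costs and admissible prices, the lowest-quality firm remains its weakest member in a duopoly. With $n\ge3$ firms, the same is true if no buyer leaves or if a fraction of at least $16/2^n$ does. Asymptotically, every fraction in between admits a market in which the highest-quality firm takes its place. The small-exclusion extension of Bos and Marini (2019) therefore cannot be made uniform across markets. Moreover, the opposite predictions of Häckner (1994) and Symeonidis (1999) both arise under a single demand system and a single sharing rule.

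## Appendix 1: The Duopoly Case

We prove Proposition 1 for $n=2$. Rescale so that $q_1=d_1=1$. Then $m_1=1$, $m_2=q_2=R\equiv2+\theta_0$ and $Q=R+1$. Write $x=x_1$, so that $g_1=sx-e$ and $g_2=sx-e^2R=\gamma x$.

*Both firms gain.* For $e>0$, (3.2) gives $(1-2e)(R+1)A_1>1+2eR^2$. As $x>eA_1$,
$$2e^2R^2\le(1-2e)(R+1)x,\qquad\text{and hence}\qquad\gamma\ge\frac{R-1+2e}{2R}>e.\tag{A.1}$$
These inequalities also hold for $e=0$. Thus $g_2>0$.

For $g_1>0$, it suffices that $sA_1\ge1$. If $2eR\ge1$, this follows from $sA_1>(1+2eR^2)/(R+1)$. Otherwise it follows from $s>1-1/(2R)$ and $A_1=Qv_1>(R+1)/(R-2)$.

*The top firm.* Let $\omega=\min\{1+x/(4R),\,1+1/R\}$. By (3.8) and $g_1=\gamma x+e(eR-1)$,
$$\rho_2g_1\le\omega x+Y,\qquad Y=\frac{\omega e(eR-1)^+}\gamma.$$
Since $\rho_1g_1=\pi_1^d-1$, it suffices to show that $\pi_1^d-1>\omega x+Y$.

From $\gamma>e$, $eR-1\le e(R-2)$ and $\omega(R-2)\le R-1$, we get $Y\le e(R-1)$.

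If $x<2$, a better bound holds. In that case, (A.1) gives $e^2R^2/(R+1)+2e<1$. The left-hand side increases in $e$, and at $e=(R+1)^2/(4R^2)$ it equals $(R+1)^2(R+9)/(16R^2)>1$. Hence $eR-1<(R-1)^2/(4R)$. With $\gamma\ge(R-1)/(2R)$, this gives $Y\le\omega e(R-1)/2$.

For every $x$, therefore,
$$Y\le e(R-1)\qquad\text{and}\qquad Y\le\tfrac12(1+x/2)\,e(R-1).\tag{A.2}$$

*The bottom firm.* Suppose that $x\le2sR$. A cut of $x/2$ takes $x/2$ buyers from the rival and wins back at least $E/2$. Thus
$$\pi_1^d-1\ge x(1+x/4)+\tfrac12(1+x/2)\,e(R-1),\tag{A.3}$$
which exceeds $\omega x+Y$ by (A.2).

Suppose that $x>2sR$. A cut of $sR$ takes all of the rival's buyers and wins back at least $sRE/x$. Thus
$$\pi_1^d-1\ge H(x)\equiv s(R+1)(1+eR/x)(x+1-sR)-1.$$
Because $sR>1$, the derivative of $H$ is at least $s(R+1)>1+1/R$. At $x=2sR>2$, $H$ equals the right-hand side of (A.3), which there exceeds $(1+1/R)x+e(R-1)$. Hence, for all $x\ge2sR$,
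$$H(x)>(1+1/R)x+e(R-1)\ge\omega x+Y.\qquad\blacksquare$$

## Appendix 2: Example with Unequal Costs

If costs may rise with quality, the ranking by margins can fail at every excluded fraction that an optimal agreement can produce, other than zero.

**Proposition 4.** *For every $n\ge3$ and $e\in(0,1/2)$, there is a market with margins increasing in quality whose optimal agreement excludes the fraction $e$ and has the following property. The top firm's incentive constraint fails for every $\delta\in(0,1)$, whereas all other constraints hold for $\delta$ close to one.*

*Proof.* Construct firms $1,\dots,k$ as for Proposition 2(ii), with $\phi_k=1/2$ and $\sigma=e$. Fix $q_n\in(0,1/2)$. Given $d_k$, put
$$\theta_k=\tfrac12+m_k/d_k,\qquad\theta_n=\theta_k+q_n,\qquad p_n^*=p_k^*+\theta_kd_k,\qquad c_n=p_n^*-q_nd_k.$$
Then (2.1) holds and $c_n>c_k$.

Let $v_1\to\infty$. As before, some $d_k>\sqrt{v_1}$ gives equality in (3.2). Then $m_n\to\infty$, so margins increase with quality. For $i\le k$ we have $g_i\to\infty$, so $\bar\delta_i<1$. Finally, (3.1) and (3.2) give
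$$\gamma=s-\frac{(1-2e)Q}{2q_n}+o(1).$$
Since $Q>1/4$, this is negative for large $v_1$ if $q_n$ was chosen small enough. In that case $g_n<0$, and $\Omega_n\le\delta q_ng_n<0$ for every $\delta\in(0,1)$. ∎
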